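# Sharp Path-Law Error Bounds for Kinetic Schrödinger Bridges on Connected Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinetic Schrödinger bridges transport one distribution on a Lie group to another through a velocity in the Lie algebra. Zhang, Zhao and Ma recently bounded the path-law error of a learned bridge generator on a compact group. Their bound rests on five assumptions, which they verify only on tori and without a rate. We prove an unconditional bound on every connected Lie group, compact or not, for arbitrary compactly supported endpoint laws. The generator uses their Ornstein–Uhlenbeck reference and Lie–Trotter integrator, and it never evaluates a transition kernel. With $2N^2$ reference paths and $O(N\log N)$ steps, its expected bounded-Lipschitz error on the closed time interval is at most a constant times the Wasserstein error of the endpoint estimates, plus $N^{-1+\epsilon}$ for any fixed $\epsilon>0$. The first term gives the exact minimax rates. The second raises the order of the integrator from one half to almost one, although the control may be singular, and we show that order one cannot be exceeded.

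**Keywords:** Schrödinger bridge, Lie group, kinetic diffusion, path-space stability, minimax rate, Lie–Trotter splitting

## 1 Introduction

Torsion angles, orientations and rigid frames take values in Lie groups. When two populations of such objects are observed, a Schrödinger bridge describes the most likely random evolution from one to the other. Let $\mathsf G$ be a Lie group with Lie algebra $\mathfrak g$. The kinetic reference process $X_t=(g_t,\xi_t)\in\mathsf X=\mathsf G\times\mathfrak g$ solves

$$
dg_t=g_t\xi_t\,dt,\qquad d\xi_t=-\gamma\xi_t\,dt+\alpha\,dW_t,\qquad \alpha=\sqrt{2\gamma}>0. \tag{1.1}
$$

The bridge $P^{\rm SB}$ is the path law closest to the reference in relative entropy among those with $g_0\sim\rho_0$ and $g_T\sim\rho_T$. The endpoint velocities are not observed.

Zhang, Zhao and Ma [1] approximate $P^{\rm SB}$ by a generator $\widehat P$ made of an initial law, one Markov controller and a Lie–Trotter integrator. Their main theorem [1, Theorem 3.8] states that

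$$
d_{\rm BL}(P^{\rm SB},\widehat P)\le\sqrt{2\varepsilon_{\rm end}}+\varepsilon_{\rm mol}+\sqrt{\Delta_{\rm ctrl}/\underline\lambda}+C_{\rm init}\varepsilon_{\rm init}+\varepsilon_{\rm disc}. \tag{1.2}
$$

The terms measure calibration, mollification, regression, initialization and discretization. Their convergence is assumed. It is verified for tori with positive $C^2$ endpoint densities, using the explicit kernel, and no rate results [1, Corollary 3.9]. The discretization term has order $1/2$ and requires a uniformly Lipschitz controller. Noncompact groups and homogeneous spaces are left as open directions.

Three difficulties stand in the way of an unconditional result. The non-Abelian kernel is unknown. For empirical or low-dimensional endpoint laws, the optimal control blows up at time $T$. Finally, the integrator's position increments do not exactly match its velocity path, so the generated law is singular with respect to the bridge. We overcome these difficulties and construct a generator of the same form with

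$$
\mathbf E\,d_{\rm BL}(P^{\rm SB},\widehat P)\le C\bigl[W_1(\rho_0,\widehat\rho_0)+W_1(\rho_T,\widehat\rho_T)\bigr]+C_\epsilon N^{-1+\epsilon}, \tag{1.3}
$$

where $\widehat\rho_0,\widehat\rho_T$ are any finitely supported estimates of the endpoint laws.

**Contributions.**

(i) **Two-sided path stability.** On every connected Lie group, the distance between two bridges is equivalent to the $W_1$ distance between their endpoint laws (Theorem 3.2).

(ii) **Unconditional error propagation.** We prove a modular bound of almost first order for arbitrary bounded measurable controllers (Theorem 3.3). We then bound all its terms for an explicit kernel-free generator, which gives (1.3) (Theorem 3.4). The result extends to observations in homogeneous spaces (Proposition 3.5).

(iii) **Sharpness.** The generator attains the minimax rates without logarithmic loss (Corollary 4.1). No controller or grid gives the integrator an order above one (Proposition 4.2).

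## 2 Related Work

**Stability of Schrödinger bridges.** Deligiannidis, De Bortoli and Doucet [2] proved that the static entropic plan is $W_1$-Lipschitz in its marginals on compact spaces, and noted the consequence for sample complexity. We use their theorem. Bayraktar, Ding and Horikawa [3] study Euclidean kinetic bridges. They point out that a Wasserstein bound on plans does not by itself lift to path measures, and they work with an $f$-divergence instead. Proposition 3.1 provides such a lift in our setting.

**Estimation from samples.** Pooladian and Niles-Weed [4] and Maeda, Yao and Nitanda [5] bound the total variation error of Sinkhorn-based estimators. They use an explicit Brownian kernel, and these bounds concern intervals that stop before the terminal time. Pavon, Tabak and Trigila [6] proposed working with simulated reference transitions. The endpoint rates in Corollary 4.1 are known in Wasserstein estimation [7, 8]. What is new is that a kernel-free discrete generator attains them for the whole path law.

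**Discretization.** Li and Yan [9] obtain first-order convergence for the output law of Euclidean diffusion models. The paper [10] obtains it for the terminal value of a Euclidean bridge sampler at fixed regularization. Kaneko and Nakano [11] prove order $1/2$ in total variation for Schrödinger–Föllmer sampling, and Xu et al. [12] give polynomial bounds for Riemannian diffusion models. Geometric time grids are standard in this literature [13]. In our proof a small feedback keeps an auxiliary chain near the diffusion, and Girsanov's theorem pays for that feedback. This idea comes from generalized couplings [14] and shifted composition [15].

**Lie group dynamics and position of this work.** Kinetic dynamics on groups were used for sampling in [16] and for generation in [17]. Brownian bridge problems on compact groups are treated in [18]. Our kernel estimates adapt two classical tools: quasi-invariance on path groups [19] and Bismut formulas for kinetic diffusions [20]. Malliavin calculus is also used for the Euclidean kinetic kernel in [3]. The closest work is [1], from which we take the model, the metric, the endpoint mollification and the integrator. We know of no earlier end-to-end rate for kinetic bridges on a non-Abelian group.

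## 3 Methodology

| Symbol | Meaning |
|---|---|
| $\mathcal S$ | Fixed compact subset of $\mathsf G$ carrying the endpoint laws |
| $r(a,y)$, $Q^{a,y}$ | Reference position kernel and pinned path law |
| $\mu,\nu$ | Source and terminal factors, normalized as probability measures |
| $P^\circ,h_t,u_t$ | Mollified bridge, its backward factor and its Doob control |
| $t_k,s_k,\tau_k$ | Grid time, remaining time and step length |

We state the results here and prove them in the Appendix.

### 3.1 Reference process and endpoint factors

Let $\mathsf G$ be a connected Lie group of dimension $d\ge1$, written in matrix notation. Fix any inner product on $\mathfrak g$. It defines a left-invariant distance $d_{\mathsf G}$ and a left Haar measure $dz$. As in [1], paths carry the metric

$$
d_{\rm path}(\omega,\omega')=\sup_{0\le t\le T}\ 1\wedge\bigl(d_{\mathsf G}(g_t,g'_t)+|\xi_t-\xi'_t|\bigr).
$$

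Put $\|F\|_{\rm BL}=\max\{\|F\|_\infty,\operatorname{Lip}F\}$. For a signed measure $R$, let $\|R\|_*=\sup_{\|F\|_{\rm BL}\le1}|R(F)|$, and let $\|R\|_1$ be its total variation norm. Then $d_{\rm BL}(P,P')=\|P-P'\|_*$. For pairs $\rho=(\rho_0,\rho_T)$ of laws on $\mathcal S$, set

$$
\mathsf W(\rho,\rho')=W_1(\rho_0,\rho_0')+W_1(\rho_T,\rho_T').
$$

Constants $c,C>0$ depend on $\mathsf G$, its inner product, $\mathcal S$, $T$ and $\gamma$. They never depend on the endpoint laws or on $N$.

Let $Q^a$ be the law of (1.1) with $g_0=a$ and $\xi_0\sim\mathcal N(0,I)$, and put $Q^\mu=\int Q^a\mu(da)$.

**Proposition 3.1 (Lipschitz pinned laws).** *Under $Q^a$, the position $g_T$ has a smooth, bounded and strictly positive density $r(a,\cdot)$. The conditional laws given $g_T=y$ have a version $Q^{a,y}$ such that*

$$
(a,y)\longmapsto R^{a,y}:=r(a,y)\,Q^{a,y}
$$

*is Lipschitz for $\|\cdot\|_*$ on every compact subset of $\mathsf G^2$.*

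For $\mu,\nu\in\mathcal P(\mathcal S)$, define the probability measures

$$
\Gamma^{\mu,\nu}\propto r\,(\mu\otimes\nu),\qquad P^{\mu,\nu}=\int Q^{a,y}\,\Gamma^{\mu,\nu}(da\,dy), \tag{3.1}
$$

and let $\rho^{\mu,\nu}$ be the pair of marginals of $\Gamma^{\mu,\nu}$.

The kernel $r$ is bounded above and below on $\mathcal S^2$. Hence the classical scaling theorem (see [1, Theorem 3.2]) shows that every pair $\rho$ equals $\rho^{\mu,\nu}$ for some $\mu,\nu$. The densities $d\mu/d\rho_0$ and $d\nu/d\rho_T$ are bounded above and below. Therefore $\Gamma^{\mu,\nu}$ is the unique coupling of $\rho$ that minimizes

$$
-\int\log r\,d\Gamma+\mathrm{KL}(\Gamma\,\|\,\rho_0\otimes\rho_T). \tag{3.2}
$$

We set $P^{\rm SB}(\rho)=P^{\mu,\nu}$.

This is the usual bridge. Suppose that the reference $Q$ has a positive continuous initial position density and that $\rho_0,\rho_T$ have finite entropy. Then $dP^{\rm SB}/dQ$ is a function of $g_0$ times a function of $g_T$. So $\mathrm{KL}(P\|Q)$ and $\mathrm{KL}(P\|P^{\rm SB})$ differ by a constant on admissible laws $P$. The definition also covers singular endpoint laws.

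### 3.2 Endpoint stability

**Theorem 3.2 (Two-sided path stability).** *For all pairs $\rho,\rho'$ of probability measures on $\mathcal S$,*

$$
c\,\mathsf W(\rho,\rho')\le d_{\rm BL}\bigl(P^{\rm SB}(\rho),P^{\rm SB}(\rho')\bigr)\le C\,\mathsf W(\rho,\rho').
$$

The first two terms of (1.2) bound the distance between two laws of the form (3.1). Theorem 3.2 replaces them by a quantity that is never larger, up to a constant. It remains small for empirical measures, where the entropy $\varepsilon_{\rm end}$ can be infinite.

### 3.3 Path-law error propagation

Fix $0<\delta<1/(3d)$ and an integer $N\ge3$. Put

$$
K=\lceil2N\log N\rceil,\qquad s_k=T(1-1/N)^k,\qquad t_k=T-s_k\quad(0\le k\le K),\qquad t_{K+1}=T.
$$

Then $s_K\asymp N^{-2}$, and the steps have length $\tau_k=s_k/N$ for $k<K$.

**The generator.** Given an initial law $\widehat P_0$ and controls $\widehat u_k:\mathsf X\to\mathfrak g$, with $\widehat u_K=0$, solve on each interval $[t_k,t_{k+1}]$

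$$
d\widehat\xi_t=\bigl[-\gamma\widehat\xi_t+\alpha\widehat u_k(\widehat X_{t_k})\bigr]dt+\alpha\,dW_t,\qquad
\widehat g_t=\widehat g_{t_k}\exp\bigl((t-t_k)\widehat\xi_{t_{k+1}}\bigr). \tag{3.3}
$$

This is the integrator and interpolation of [1, Appendix A.3]. We denote its path law by $\widehat P$.

**The mollified target.** Fix a ball about $0\in\mathfrak g$, of radius at most one, on a neighborhood of whose closure $\exp$ is a diffeomorphism. A *kernel* is a smooth function $\kappa$ compactly supported in this ball with $\int\kappa=1$. For $0<\sigma\le1$, let $\kappa_\sigma$ be the Haar density of the image of $\kappa(v)\,dv$ under $v\mapsto\exp(\sigma v)$.

Fix a nonnegative kernel $\chi$ and put $\varepsilon=N^{-3d-5}$. Given factors $\mu,\nu$, define

$$
f(z)=\frac1N+\int\chi_\varepsilon(y^{-1}z)\,\nu(dy),\qquad P^\circ=\frac{f(g_T)}{Z^\circ}\,Q^\mu,
$$

$$
h_t(x)=E[f(g_T)\mid X_t=x],\qquad u_t=\alpha\nabla_\xi\log h_t .
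$$

Here $Z^\circ$ is the normalizing constant, and the expectation refers to (1.1).

**The control error.** Let $V=(\log N)^{2/3}$. For $x=(g,\xi)$, define the neighborhood

$$
\mathcal N_k(x)=\bigl\{(g\exp(s_k^{3/2}a),\ \xi+s_k^{1/2}b):\ |(a,b)|\le N^{\delta-1}\bigr\}.
$$

The initial law and controls may be random, independently of the noise in (3.3). We write $\mathbf E$ for expectation over them. Let $\mathcal E_k\ge0$ be any measurable functions with

$$
\mathbf E|\widehat u_k(x')-u_{t_k}(x')|^2\le\mathcal E_k(x)\qquad\text{whenever }|\xi|\le V,\ x'\in\mathcal N_k(x), \tag{3.4}
$$

and put $\Delta_{\rm ctrl}=\sum_{k<K}\tau_k\int\mathcal E_k\,dP^\circ_{t_k}$.

**Theorem 3.3 (Modular bound of almost first order).** *For all endpoint laws $\rho$ on $\mathcal S$, all factors $\mu,\nu\in\mathcal P(\mathcal S)$, every initial law and all bounded measurable controls,*

$$
\mathbf E\,d_{\rm BL}\bigl(P^{\rm SB}(\rho),\widehat P\bigr)\le C\,\mathsf W(\rho,\rho^{\mu,\nu})+\mathbf E\|\widehat P_0-P_0^\circ\|_1+\sqrt{\Delta_{\rm ctrl}}+C_\delta N^{-1+2\delta}.
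$$

The constants do not depend on the controller. The last term contains both mollification and discretization.

For a regular controller, $\Delta_{\rm ctrl}$ reduces to the ordinary regression error. Suppose that $\widehat u_k$ is deterministic, $Ls_k^{-2}$-Lipschitz in $g$ and $Ls_k^{-1}$-Lipschitz in $\xi$. By (B.8) below, we can choose $\mathcal E_k$ so that

$$
\sqrt{\Delta_{\rm ctrl}}\le\Bigl(\sum_{k<K}\tau_k\|\widehat u_k-u_{t_k}\|^2_{L^2(P^\circ_{t_k})}\Bigr)^{1/2}+C_\delta(1+L)N^{-1+2\delta}.
$$

### 3.4 A kernel-free generator

Algorithm 1 in Appendix A makes every term of Theorem 3.3 small. It estimates $r$ from one pool of reference paths and runs Sinkhorn's algorithm. It then estimates $h_t$ from a second pool, using a high-order kernel whose bandwidth follows the kinetic scale $(T-t)^{3/2}$. Our main result is the following.

**Theorem 3.4 (Unconditional path-law bound).** *Let $\mathsf G$ be any connected Lie group, let $\mathcal S\subset\mathsf G$ be compact, and let $0<\delta<1/(3d)$. Let $\rho_0,\rho_T$ be arbitrary probability measures on $\mathcal S$, and let $\widehat\rho_0,\widehat\rho_T$ be finitely supported probability measures on $\mathcal S$. For every $N\ge3$, Algorithm 1 uses $2N^2$ reference paths and $\lceil2N\log N\rceil+1$ Lie–Trotter steps, and its path law satisfies*

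$$
\mathbf E\,d_{\rm BL}\bigl(P^{\rm SB}(\rho),\widehat P\bigr)\le C\,\mathsf W(\rho,\widehat\rho)+C_\delta N^{-1+3d\delta}.
$$

Taking $\delta=\epsilon/(3d)$ gives (1.3). In particular, the theorem applies directly to $SE(3)^n$, without a reduction to a compact group.

### 3.5 Observations in homogeneous spaces

Let $\mathsf H\subset\mathsf G$ be a compact subgroup, and give $\mathsf G/\mathsf H$ an invariant Riemannian metric. Suppose that only $g_0\mathsf H$ and $g_T\mathsf H$ are observed, and that the reference position $g_0$ is uniform within its coset. The bridge is then defined as in Section 3.1, with $R^{a,y}$ replaced by $\int_{\mathsf H^2}R^{ab,yb'}\,db\,db'$ and $r$ replaced by the mass of this measure.

**Proposition 3.5 (Homogeneous observations).** *Theorems 3.2 and 3.4 hold for endpoint laws on a compact subset of $\mathsf G/\mathsf H$. In Algorithm 1, one averages $\widehat r$ over $\mathsf H^2$ and lifts the resulting factors to right-$\mathsf H$-invariant measures on $\mathsf G$.*

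This covers spheres, Stiefel manifolds and spaces of positive definite matrices.

## 4 Sharpness

### 4.1 Number of observations

Suppose that $n$ independent observations of each endpoint law are available. For a class $\mathcal C$ of laws, let

$$
\mathfrak R_n(\mathcal C)=\inf_{\widetilde P}\ \sup_{\rho_0,\rho_T\in\mathcal C}\mathbf E\,d_{\rm BL}\bigl(P^{\rm SB}(\rho),\widetilde P\bigr).
$$

The infimum runs over all estimators, including those that know the reference kernel.

**Corollary 4.1 (Minimax rates).**

*(a) Let $\mathcal S$ be a compact smooth submanifold of dimension $q\ge3$, possibly with boundary. Then $\mathfrak R_n(\mathcal P(\mathcal S))\asymp n^{-1/q}$.*

*(b) Let $\mathsf G$ be compact with $d\ge3$, let $\beta\ge1$ be an integer, and let $B>0$. Let $\mathcal C$ consist of the densities $p\ge1/2$, relative to normalized Haar measure, with $\|p-1\|_{C^\beta}\le B$. Then $\mathfrak R_n(\mathcal C)\asymp n^{-(\beta+1)/(2\beta+d)}$.*

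*In both cases Algorithm 1 attains the rate once $N^{-1+3d\delta}$ is at most that rate. In (a), its inputs are the empirical measures.*

For the $C^2$ torus setting of [1, Corollary 3.9] with $d\ge3$, the optimal rate is thus $n^{-3/(d+4)}$. The same rate holds on every compact connected group of that dimension.

### 4.2 Number of steps

**Proposition 4.2 (Order barrier).** *For every connected $\mathsf G$ and every $\rho$ on $\mathcal S$, a generator of the form (3.3) on any deterministic grid with $J$ steps satisfies*

$$
d_{\rm BL}(P^{\rm SB}(\rho),\widehat P)\ge c/J,
$$

*whatever its initial law and measurable controls.*

Since $J\asymp N\log N$ in Theorem 3.4, the exponent of its numerical term is optimal up to the arbitrarily small loss $3d\delta$.

## 5 Limitations and Future Work

The bound (1.2) is formulated, conditionally, for general drifts and observation maps. Our results concern the reference (1.1), for which the integrator of [1] is defined, with Gaussian initial velocity and position or coset observations. The endpoint laws must have compact support.

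Theorem 3.3 applies to neural controllers, but we do not analyze their training. It also measures the initial error in total variation, so it does not cover the resampled initial velocities used in [1]. As in [1], reference paths are treated as exactly simulated. The constants may grow quickly with the dimension, and we report no experiments. Removing the loss $N^{3d\delta}$ and allowing unbounded supports remain open.

## 6 Conclusions

On every connected Lie group, estimating the path law of a kinetic Schrödinger bridge is as hard as estimating its two endpoint laws in $W_1$, and no harder. A Markov generator built from reference simulations attains this accuracy. Its Lie–Trotter error has almost the best possible order, even for singular endpoint laws.

# Appendix

Appendix A gives the algorithm, Appendix B the kernel estimates, and Appendix C the proofs of the results in the main text.

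## A Algorithms and Numerical Approximation

Let $Y_s(\xi)$ be the position at time $s$ of (1.1) started from $(e,\xi)$. Started from $(g,\xi)$, the position is $gY_s(\xi)$.

Choose an integer $m\ge(3d+2)/\delta$ and a signed kernel $\kappa$ whose moments of orders $1,\dots,m-1$ vanish. Put

$$
M=N^2,\qquad \sigma_k=(s_k/T)^{3/2}N^{-\delta},\qquad L_k=s_k^{-1/2}N^\delta .
$$

**Algorithm 1 (Kernel-free bridge generation).** The inputs are $\widehat\rho_0,\widehat\rho_T,N,\delta$.

1. Draw $M$ independent copies $Y^{(i)}$ of $g_T$ under $Q^e$, and set
$$\widehat r(a,y)=\frac1N\vee\frac1M\sum_{i=1}^M\kappa_{\sigma_0}(y^{-1}aY^{(i)}).$$
2. Run Sinkhorn's algorithm with the positive matrix $\widehat r$ on the atoms of $\widehat\rho_0,\widehat\rho_T$. Stop at probability vectors $\mu,\nu$ for which both marginals of $\widehat\Gamma\propto\widehat r\,(\mu\otimes\nu)$ are within $1/N$ of their targets in $\|\cdot\|_1$.
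3. Draw $M$ new Brownian paths, with associated maps $Y^i_s(\cdot)$. For $k<K$, set
$$\psi_k(z)=\int\kappa_{\sigma_k}(y^{-1}z)\,\nu(dy),\qquad \widehat h_k(g,\xi)=\frac1N+\frac1M\sum_{i=1}^M\psi_k\bigl(gY^i_{s_k}(\xi)\bigr).$$
4. Let $\widehat u_k$ be the projection of $\alpha\nabla_\xi\widehat h_k/(\widehat h_k\vee N^{-1})$ onto the ball of radius $L_k$ in $\mathfrak g$.
5. Run (3.3) from $\widehat P_0\propto(\widehat h_0\vee N^{-1})\,\bigl(\mu\otimes\mathcal N(0,I)\bigr)$.

Step 2 terminates because the matrix is positive. Since $|\widehat h_0|\le CN^{d\delta}$, the law $\widehat P_0$ can be sampled exactly by rejection.

## B Technical Details Supporting the Main Text

### B.1 Conventions and elementary estimates

From now on, constants may also depend on $\delta$, on the fixed kernels and on orders of derivatives. The exception is the constant multiplying $\mathsf W$, which comes from Theorem 3.2. Since $d_{\rm BL}\le2$, we may assume that $N$ is large.

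We write $A\prec B$, or $A=O_\prec(B)$, if for every $\epsilon>0$ there is a deterministic $C_\epsilon$ with $|A|\le C_\epsilon N^\epsilon B$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$. Thus $e^{CV}\prec1$, while $e^{-cV^2}$ is negligible.

Let $E_i$ be an orthonormal basis of $\mathfrak g$, and let $\widetilde E_i$ be the corresponding left-invariant fields. Gradients on $\mathsf G$ are taken in this frame. Right multiplication by $z$ is $\|\mathrm{Ad}_{z^{-1}}\|$-Lipschitz.

If $\dot g=g\xi$, Grönwall's inequality gives $\|\mathrm{Ad}_{g_s^{-1}g_t}\|\le e^{C\|\xi\|_\infty}$ for $s,t\le T$. A variation $g_0v$ of the initial point and $\zeta$ of the velocity produces the left-trivialized variation

$$
\mathrm{Ad}_{g_s^{-1}g_0}v+\int_0^s\mathrm{Ad}_{g_s^{-1}g_t}\zeta_t\,dt \tag{B.1}
$$

of $g_s$. Interpolating between two such curves on $[0,s]$, we obtain

$$
d_{\mathsf G}(g_s,g_s')\le e^{C(\|\xi\|_\infty\vee\|\xi'\|_\infty)}\bigl(d_{\mathsf G}(g_0,g_0')+s\|\xi-\xi'\|_\infty\bigr). \tag{B.2}
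$$

For any kernel, $\kappa_\sigma$ is supported in the closed ball $\overline B(e,\sigma)$, and $|\nabla^l\kappa_\sigma|\le C\sigma^{-d-l}$. For the kernel of Appendix A, Taylor's formula along one-parameter subgroups gives

$$
\Bigl|\int\phi(z)\kappa_\sigma(y^{-1}z)\,dz-\phi(y)\Bigr|\le C\sigma^m\|\nabla^m\phi\|_\infty . \tag{B.3}
$$

The same holds for $\chi$ with $m=1$.

Finally, suppose that one of two nonzero positive measures has mass at least $c$. Normalizing both multiplies their distance, in $\|\cdot\|_*$ or $\|\cdot\|_1$, by at most $2/c$.

### B.2 Integration by parts

Fix $0<s\le T$ and an initial velocity $\xi$. Let $\mathsf D$ be the Malliavin derivative for $W$ on $[0,s]$, let $\mathsf D^*$ be its adjoint, and let $\|\cdot\|_{k,p}$ be the norm of $\mathbb D^{k,p}$.

A family $\Psi(s,\xi)$ of scalar or Hilbert-valued functionals has *order $a$* if it is smooth in $\xi$ in each $\mathbb D^{k,p}$ and

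$$
\|\partial_\xi^j\Psi\|_{k,p}\le C_{j,k,p}\,e^{C_{j,k,p}|\xi|}\,s^{-a}\qquad\text{for all }j,k,p.
$$

We use Hölder's inequality for these norms and the bound $\|\mathsf D^*b\|_{k,p}\le C_{k,p}\|b\|_{k+1,p}$ for $1<p<\infty$ [21, §1.5]. They show that orders add under products and that $\mathsf D^*$ preserves order.

Put $A_t=\mathrm{Ad}_{Y_t^{-1}}$, so that $\dot A_t=-\mathrm{ad}_{\xi_t}A_t$. The series solutions for $A_t^{\pm1}$ show that each of their Fréchet derivatives in the velocity path is bounded by $Ce^{C\|\xi_\cdot\|_\infty}$. The velocity path is linear in $(\xi,W)$ with bounded derivative kernels, and $Ee^{C\|\xi_\cdot\|_\infty}\le C'e^{C|\xi|}$. Hence $\xi_t$ and $A_t^{\pm1}$ have order $0$, uniformly in $t\le s$.

For $v\in\mathfrak g$, define

$$
\varphi(t)=(t/s)^2,\qquad\zeta^v_t=\varphi'(t)A_tv,\qquad b^v_t=\alpha^{-1}(\dot\zeta_t^v+\gamma\zeta_t^v). \tag{B.4}
$$

The derivative $\dot\zeta^v$ exists because the position path is $C^1$. This is why no invariance of the inner product is needed.

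**Lemma B.1 (Weighted densities).** *Let $\Psi$ be scalar of order $a$. There are functionals $H_i(\Psi)$ of order $a+3/2$ with*

$$
E[\Psi\,\widetilde E_i\phi(Y_s)]=E[H_i(\Psi)\,\phi(Y_s)],\qquad\phi\in C_c^\infty(\mathsf G). \tag{B.5}
$$

*The measure $E[\Psi;Y_s\in dz]$ has a smooth density $p_\Psi$, and $\|p_\Psi\|_\infty\le Ce^{C|\xi|}s^{-a-3d/2}$.*

*Proof.* Shifting $W$ in the direction $\int_0^\cdot b^v$ varies the velocity by $\zeta^v$, since $\zeta_0^v=0$. By (B.1), it varies $Y_s$ by $\int_0^s\varphi'(t)A_sv\,dt=A_sv$.

The map $v\mapsto b^v$ is linear, so we may substitute the random vector $v=A_s^{-1}E_i$. The resulting direction $b^{(i)}$ satisfies $\langle\mathsf D\phi(Y_s),b^{(i)}\rangle=\widetilde E_i\phi(Y_s)$. Each $b_t^{(i)}$ has order $2$, so $b^{(i)}$ has order $3/2$ in $L^2([0,s];\mathfrak g)$. Thus $H_i(\Psi)=\mathsf D^*(\Psi b^{(i)})$ satisfies (B.5).

The adjoint of $\widetilde E_i$ for left Haar measure is $-\widetilde E_i$ plus a constant. Iterating (B.5), every left-invariant distributional derivative of order $l$ of our measure has total variation at most $Ce^{C|\xi|}s^{-a-3l/2}$. The measure therefore has a smooth density. The embedding $W^{d,1}\subset L^\infty$ on a coordinate ball, moved by left translations, gives the bound. ∎

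### B.3 Relative kernel estimates

For $x=(g,\xi)$, let $r_s(x;\cdot)$ be the density of $gY_s(\xi)$.

**Lemma B.2 (Derivative bounds).** *The function $r_s$ is smooth in $(x,z)$. Let $\partial$ be a product of $i$ left-invariant derivatives in $g$ or $z$ and $j$ derivatives in $\xi$, and put $a=(3i+j)/2$. Then*

$$
|\partial r_s|\le Ce^{C|\xi|}s^{-a-3d/2}\qquad(0<s\le T), \tag{B.6}
$$

$$
|\partial r_s|\prec s^{-a}(N^{-1}+r_s)\qquad(s_K\le s\le T,\ |\xi|\le V+1). \tag{B.7}
$$

*For derivatives in $x$ with $i+j\in\{1,2\}$, uniformly in $\nu$,*

$$
|\partial\log h_t|\prec(T-t)^{-a}\qquad(t\le t_K,\ |\xi|\le V+1). \tag{B.8}
$$

*Proof.* Differentiate $E[\Psi\phi(gY_s)]$. A derivative in $g$ varies $gY_s$ by $A_sE_l$, which has order $0$. A derivative in $\xi$ either falls on $\Psi$ or varies $gY_s$ by $B_sE_l$, where

$$
B_s=A_s\int_0^se^{-\gamma t}A_t^{-1}\,dt
$$

has order $-1$. By (B.5), a derivative in $g$ or $z$ therefore raises the order of the weight by $3/2$, and a derivative in $\xi$ raises it by $1/2$. Hence $\partial r_s(x;z)=p_H(g^{-1}z)$ in the distributional sense, for some $H$ of order $a$. Lemma B.1 gives (B.6), and with it smoothness.

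For an even integer $q$, the conditional Hölder inequality gives $|p_H|\le p_1^{1-1/q}(p_{H^q})^{1/q}$. Since $H^q$ has order $aq$,

$$
|\partial r_s|\le C_qe^{C_q|\xi|}s^{-a-3d/(2q)}r_s^{1-1/q}\le C_qe^{C_q(V+1)}N^{(3d+1)/q}s^{-a}(N^{-1}+r_s).
$$

As $q$ is arbitrary, (B.7) follows.

Let $\nu^\circ$ be the law of $y\exp(\varepsilon v)$, where $y\sim\nu$ and $v\sim\chi$ are independent. Then

$$
h_t(x)=N^{-1}+\int r_{T-t}(x;z)\,\nu^\circ(dz). \tag{B.9}
$$

Integrating (B.7) gives $|\partial h_t|\prec(T-t)^{-a}h_t$, which implies (B.8). ∎

## C Theoretical Proofs

### C.1 Proof of Proposition 3.1

We have $r(a,y)=\int r_T((a,\xi);y)\,\mathcal N(0,I)(d\xi)$. By (B.6), this function is smooth with bounded left-invariant derivatives. Work under $Q^e$, and take $s=T$ in (B.4).

**A quasi-invariant flow.** Define

$$
(\Theta_vX)_t=\bigl(e^{\varphi(t)v}g_t,\ \xi_t+\zeta_t^v\bigr).
$$

This path satisfies $\dot g=g\xi$, has the same initial state as $X$, and ends at the position $e^vg_T$. Since $\mathrm{Ad}_{e^{\theta v}}v=v$, both $\zeta^v$ and $b^v$ are unchanged by $\Theta_{\theta v}$.

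The driving path $W'$ of $\Theta_{\theta v}X$ therefore solves $dW'=\theta b^v(W')\,dt+dW$. Given $\xi_0$, the functional $b^v$ is nonanticipative and square integrable on every continuous path. Under this condition, the law of $W'$ is equivalent to Wiener measure and has the Girsanov density [22, §7.2]. Thus $\Theta_{\theta v}X$ has density

$$
J_\theta=\exp\bigl(\theta I^v-\tfrac12\theta^2S^v\bigr),\qquad I^v=\int_0^T\langle b^v,dW\rangle,\qquad S^v=\int_0^T|b^v|^2dt,
$$

and $I^v\circ\Theta_{\theta v}=I^v+\theta S^v$. Since $\partial_\theta J_\theta=(I^v-\theta S^v)J_\theta$, every bounded measurable $\Phi$ satisfies

$$
E\Phi(\Theta_{\theta v}X)-E\Phi(X)=\int_0^\theta E[\Phi(\Theta_{\theta'v}X)\,I^v]\,d\theta'. \tag{C.1}
$$

Fubini's theorem applies because $E[|I^v-\theta S^v|J_\theta]=E|I^v|<\infty$. We also have

$$
E\Phi(X)=E\bigl[\Phi(\Theta_vX)\,e^{-I^v-S^v/2}\bigr]. \tag{C.2}
$$

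**Positivity.** By (C.2), the support of $g_T$ is invariant under left multiplication by exponentials. Since $\mathsf G$ is connected, the support is all of $\mathsf G$.

Fix $y$ and a small neighborhood $\mathcal U$ of it. There is $c>0$ such that $\int_{|v|\le1}\phi(e^vz)\,dv\ge c\int\phi$ for every $z\in\mathcal U$ and every $\phi\ge0$ supported in $\mathcal U$.

Both $I^v$ and $b^v$ are linear in $v$. Hence there is an event of positive probability on which $g_T\in\mathcal U$ and $|I^v|+S^v\le C$ for all $|v|\le1$. Apply (C.2) to $\phi(g_T)$, restrict the right side to this event, and integrate over $|v|\le1$. This gives $E\phi(g_T)\ge c'\int\phi$, so $r(e,y)>0$.

**Dependence on the terminal point.** Put

$$
\Xi=1+\sum_i(I^{E_i})^2+\int_0^T\|\dot A_t\|_{\rm HS}^2\,dt .
$$

This functional has finite order. Lemma B.1, integrated over $\xi_0$, gives $E[\Xi;g_T\in dz]\le C\,dz$. Moreover,

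$$
\sup_t\|A_t\|+|I^{E_i}|\le C\Xi,\qquad d_{\rm path}(X,\Theta_{\theta E_i}X)\le C\theta\,\Xi\quad(\theta>0).
$$

Let $\|F\|_{\rm BL}\le1$ and $\phi\in C_c^\infty(\mathsf G)$. Apply (C.1) to $\Phi=F\phi(g_T)$. Replace $F(\Theta_{\theta E_i}X)$ by $F(X)$ on its left side, divide by $\theta$, and let $\theta\downarrow0$. We obtain

$$
\bigl|E[F\,\widehat E_i\phi(g_T)]\bigr|\le CE[\Xi\,|\phi(g_T)|]\le C\int|\phi|\,dz,
$$

where $\widehat E_i$ is the right-invariant field of $E_i$.

These fields are divergence free and span each tangent space. Hence the density $p_F$ of $E[F;g_T\in dz]$ has a locally Lipschitz version, with constants independent of $F$.

It follows that the measures $\chi_{1/l}(y^{-1}g_T)Q^e$ form a Cauchy sequence for $\|\cdot\|_*$ as $l\to\infty$. Finite positive measures on a Polish space are complete for this norm. The limit $R^{e,y}$ satisfies $R^{e,y}(F)=p_F(y)$. So it disintegrates $Q^e$, has mass $r(e,y)$, and is locally Lipschitz in $y$.

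**Dependence on the initial point.** We have $R^{e,y}(\sup_t\|A_t\|)\le C$ for almost every $y$. Lower semicontinuity extends this to every $y$. Let $R^{a,y}$ be the left translate of $R^{e,a^{-1}y}$ by $a$. Left translation is an isometry of path space, and

$$
d_{\mathsf G}(ag_t,a'g_t)\le\|A_t\|\,d_{\mathsf G}(a,a').
$$

Since $(a,y)\mapsto a^{-1}y$ is smooth, the proposition follows. ∎

### C.2 Proof of Theorem 3.2

We use the following result of [2]. For a Lipschitz cost on a product of compact metric spaces, the entropic plans for two pairs of marginals satisfy $W_1(\Gamma,\Gamma')\le C\,\mathsf W(\rho,\rho')$. The constant depends only on the cost and the diameters.

By Proposition 3.1, this applies to the cost $-\log r$ in (3.2). The same proposition shows that $(a,y)\mapsto Q^{a,y}(F)$ is $C$-Lipschitz on $\mathcal S^2$ whenever $\|F\|_{\rm BL}\le1$. Integrating this function against $\Gamma-\Gamma'$ proves the upper bound.

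For the lower bound, take a $1$-Lipschitz function on $\mathcal S$ that vanishes at some point. Extend it to a $1$-Lipschitz function $\phi$ on $\mathsf G$ bounded by $\operatorname{diam}\mathcal S$. The path functionals $\phi(g_0)$ and $\phi(g_T)$ have BL norm at most $1+2\operatorname{diam}\mathcal S$. Kantorovich duality finishes the proof. ∎

### C.3 Proof of Theorem 3.3

**Reduction to the mollified bridge.** We have

$$
f(g_T)Q^\mu=N^{-1}Q^\mu+\iint R^{a,z}\,\mu(da)\,\nu^\circ(dz).
$$

Proposition 3.1 gives $Z^\circ\ge c$ and $d_{\rm BL}(P^\circ,P^{\mu,\nu})\le C/N$. Theorem 3.2 bounds $d_{\rm BL}(P^{\rm SB}(\rho),P^{\mu,\nu})$. Changing the generator's initial law to $P_0^\circ$ costs at most $\|\widehat P_0-P_0^\circ\|_1$. It therefore suffices to prove, for $\widehat P_0=P_0^\circ$, that

$$
\mathbf E\,d_{\rm BL}(P^\circ,\widehat P)\le\sqrt{\Delta_{\rm ctrl}}+CN^{-1+2\delta}. \tag{C.3}
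$$

Let $X\sim P^\circ$ and $U_t=u_t(X_t)$. The function $f$ is positive, smooth and constant outside a compact set. So $h$ is smooth and solves the backward Kolmogorov equation. Doob's transform gives

$$
d\xi_t=(-\gamma\xi_t+\alpha U_t)\,dt+\alpha\,dW_t
$$

for a $P^\circ$-Brownian motion $W$. Differentiating the equation for $\log h$ in $\xi$ and applying Itô's formula, we obtain

$$
dU_t=(\gamma U_t-\alpha\nabla_g\log h_t)\,dt+\alpha\nabla_\xi u_t\,dW_t. \tag{C.4}
$$

Let $\vartheta=\inf\{t:|\xi_t|\ge V\}$. For $t<\vartheta\wedge t_K$ and $s=T-t$, the estimate (B.8) gives

$$
|U_t|\prec s^{-1/2},\qquad|\nabla_\xi u_t|\prec s^{-1},\qquad|\nabla_g\log h_t|\prec s^{-3/2}. \tag{C.5}
$$

The density $dP^\circ/dQ^\mu$ is at most $C\varepsilon^{-d}$, a fixed power of $N$. So negligible events under $Q^\mu$ remain negligible under $P^\circ$. By Gaussian tail bounds, outside a negligible event,

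$$
\vartheta>T,\qquad\sup_{t_K\le t\le T}|\xi_t-\xi_{t_K}|\le CV/N. \tag{C.6}
$$

**An auxiliary chain.** We run (3.3) from $\bar X_0=X_0$ with the same $W$, but with adapted controls $\bar u_k$ defined as follows.

Let $k_*$ be the first $k\le K$ such that $t_k\ge\vartheta$ or $\bar X_{t_k}\notin\mathcal N_k(X_{t_k})$. Put $k_*=K+1$ if there is none. For $k<k_*$, define

$$
v_k=\log(g_{t_k}^{-1}\bar g_{t_k}),\qquad\eta_k=\bar\xi_{t_k}-\xi_{t_k},\qquad Z_k=(s_k^{-3/2}v_k,\ s_k^{-1/2}\eta_k).
$$

Thus $|Z_k|\le N^{\delta-1}$. For $k<k_*\wedge K$, set

$$
\bar u_k=U_{t_k}+w_k,\qquad\alpha w_k=-6\,v_k/s_k^2-4\,\eta_k/s_k.
$$

For all other $k$, set $\bar u_k=\widehat u_k(\bar X_{t_k})$. Neither $k_*$ nor the chain up to index $k_*$ depends on the controls $\widehat u_k$. Also, $|w_k|\le Cs_k^{-1/2}N^{\delta-1}$.

**One step.** Assume $\vartheta>T$ and $k<k_*\wedge K$. Write $s=s_k$ and $\tau=s/N$. All integrals in this paragraph are over $[t_k,t_{k+1}]$.

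The difference $\eta(t)=\bar\xi_t-\xi_t$ satisfies

$$
\dot\eta=-\gamma\eta+\alpha w_k-\alpha(U_t-U_{t_k}).
$$

By (C.5),

$$
|\eta(t)-\eta_k|\prec s^{1/2}/N. \tag{C.7}
$$

Now $\int(U_t-U_{t_k})\,dt=\int(t_{k+1}-t)\,dU_t$. Hence (C.4), (C.5) and (C.7) give

$$
\eta_{k+1}=\eta_k+\alpha\tau w_k-\alpha^2\!\int(t_{k+1}-t)\nabla_\xi u_t\,dW_t+O(\tau|\eta_k|)+O_\prec(s^{1/2}N^{-2}). \tag{C.8}
$$

For the position, put $q=\tau\bar\xi_{t_{k+1}}$ and

$$
p=\log(g_{t_k}^{-1}g_{t_{k+1}})=\int\xi_t\,dt+O(V^2\tau^2).
$$

Both vectors are $O(V\tau)$. Thus $v_{k+1}=\log(e^{-p}e^{v_k}e^q)$ is well defined, even if $k+1=k_*$. Taylor's formula gives

$$
v_{k+1}=v_k+q-p+O(V\tau|v_k|+V^2\tau^2).
$$

Furthermore, $q-\int\xi_t\,dt=\tau\eta_{k+1}+\int(t-t_k)\,d\xi_t$. Using (C.5) and (C.7) again,

$$
v_{k+1}=v_k+\tau\eta_k+\alpha\!\int(t-t_k)\,dW_t+O(V\tau|v_k|)+O_\prec(s^{3/2}N^{-2}). \tag{C.9}
$$

We have $s_{k+1}^{-a}=s^{-a}(1+a/N+O(N^{-2}))$ and $|Z_k|\le1$. After rescaling, (C.8) and (C.9) become

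$$
Z_{k+1}=(I+\mathsf A/N)Z_k+\mathsf m_k+O(V\tau_k|Z_k|)+O_\prec(N^{-2}), \tag{C.10}
$$

where

$$
\mathsf A=\begin{pmatrix}3/2&1\\-6&-7/2\end{pmatrix}\otimes I_d,\qquad
\mathsf m_k=\begin{pmatrix}\alpha s_{k+1}^{-3/2}\int(t-t_k)\,dW_t\\[2pt]-\alpha^2s_{k+1}^{-1/2}\int(t_{k+1}-t)\mathbf 1_{t<\vartheta}\nabla_\xi u_t\,dW_t\end{pmatrix}.
$$

This formula defines $\mathsf m_k$ on the whole probability space for every $k<K$. By (C.5), its quadratic variation is $O_\prec(N^{-3})$.

**The chain stays close.** The $2\times2$ matrix in $\mathsf A$ has eigenvalues $-1/2$ and $-3/2$. So all powers of $I+\mathsf A/N$ are bounded by one constant.

For each $k\le K$, the sum $\sum_{j<k}(I+\mathsf A/N)^{k-1-j}\mathsf m_j$ is a stochastic integral with quadratic variation $\prec KN^{-3}\prec N^{-2}$. By the exponential martingale inequality and a union bound, all these sums are at most $N^{\delta/2-1}$ outside a negligible event.

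Work outside this event and assume (C.6). Iterating (C.10) from $Z_0=0$ gives, for $k\le k_*\wedge K$,

$$
|Z_k|\le N^{\delta/2-1}+O_\prec(KN^{-2})+CV\sum_{j<k}\tau_j|Z_j|.
$$

Since $\sum_j\tau_j\le T$ and $e^{CVT}\prec1$, the discrete Grönwall inequality yields $|Z_k|\prec N^{\delta/2-1}$. For large $N$ this is smaller than $N^{\delta-1}$. Hence $k_*=K+1$.

Between grid times, the velocity error is controlled by (C.7), and each position moves by $O(V\tau_k)$. On the last interval we use (C.6) and the same Gaussian bound for $\bar\xi$, whose control is zero there. Altogether,

$$
E\,d_{\rm path}(X,\bar X)\le CN^{\delta-1}. \tag{C.11}
$$

**Comparison with the generator.** Fix the controls $\widehat u_k$. Define $\bar W$ by

$$
d\bar W_t=dW_t+\bigl(\bar u_k-\widehat u_k(\bar X_{t_k})\bigr)dt\qquad\text{on }[t_k,t_{k+1}].
$$

Then $\bar X$ solves (3.3) with controls $\widehat u_k$ and driving path $\bar W$. The added drift is adapted and bounded. By Girsanov's theorem, there is an equivalent measure with the same initial law under which $\bar W$ is Brownian. Under that measure $\bar X$ has law $\widehat P$. Data processing and Pinsker's inequality give

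$$
\|\operatorname{Law}(\bar X)-\widehat P\|_1^2\le\sum_{k<K}\tau_k\,E\Bigl[\mathbf 1_{k<k_*}\bigl|U_{t_k}+w_k-\widehat u_k(\bar X_{t_k})\bigr|^2\Bigr].
$$

On $\{k<k_*\}$, the estimate (B.8) and the definition of $\mathcal N_k$ show that

$$
|U_{t_k}+w_k-u_{t_k}(\bar X_{t_k})|\prec s_k^{-1/2}N^{\delta-1}.
$$

On the same event, $\bar X_{t_k}$ does not depend on the random controls, so (3.4) applies to it. Finally, $\sum_{k<K}\tau_k/s_k=K/N\prec1$. The inequalities of Jensen and Minkowski therefore give

$$
\mathbf E\|\operatorname{Law}(\bar X)-\widehat P\|_1\le\sqrt{\Delta_{\rm ctrl}}+O_\prec(N^{\delta-1}).
$$

Together with (C.11), this proves (C.3). ∎

### C.4 Proof of Theorem 3.4

**Calibration.** Consider the average in Step 1 before truncation. By (B.3), its bias is at most $CN^{-\delta m}$.

It is a function of $b=y^{-1}a$, which ranges over a fixed compact set. The right-invariant derivatives of $b\mapsto\kappa_{\sigma_0}(bY)$ of order at most $d$ are bounded by $C\sigma_0^{-2d}$, uniformly in $Y$. The corresponding derivatives of the centered average have mean absolute value at most $C\sigma_0^{-2d}M^{-1/2}$. The embedding $W^{d,1}\subset L^\infty$ on finitely many coordinate balls gives

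$$
\mathbf E\sup_{\mathcal S^2}|\widehat r-r|\le CN^{-1+2d\delta}.
$$

Here truncation does not increase the error, because $r\ge1/N$ on $\mathcal S^2$ for large $N$. Since $\|\widehat\Gamma-\Gamma^{\mu,\nu}\|_1\le C\sup_{\mathcal S^2}|\widehat r-r|$, Step 2 yields

$$
\mathbf E\,\mathsf W(\widehat\rho,\rho^{\mu,\nu})\le CN^{-1+2d\delta}. \tag{C.12}
$$

We now condition on the first pool. All remaining estimates hold uniformly over arbitrary $\mu,\nu\in\mathcal P(\mathcal S)$.

**Bias and initial law.** Fix $k<K$, and abbreviate $s=s_k$, $\sigma=\sigma_k$, $L=L_k$, $h=h_{t_k}$, $u=u_{t_k}$ and $\widehat h=\widehat h_k$. Apply (B.3), for both $\kappa$ and $\chi$, to $\nabla_\xi^jr_s(x;\cdot)$ with $j=0,1$. By (B.6),

$$
|\nabla_\xi^j(\mathbf E\widehat h-h)|\le Ce^{C|\xi|}s^{-(j+3d)/2}\bigl(N^{-\delta m}+\varepsilon s^{-3/2}\bigr)\le Ce^{C|\xi|}s^{-j/2}N^{-2}. \tag{C.13}
$$

For $k=0$, the standard deviation of $\widehat h$ is at most $CN^{d\delta-1}$. Since $h\ge1/N$, truncation at $1/N$ again does not increase the error. Also $P_0^\circ=h_0\,(\mu\otimes\mathcal N(0,I))/Z^\circ$. Integrating over the Gaussian velocity and normalizing gives

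$$
\mathbf E\|\widehat P_0-P_0^\circ\|_1\le CN^{-1+d\delta}. \tag{C.14}
$$

**Pointwise control error.** Let $|\xi|\le V$ and $x'=(g',\xi')\in\mathcal N_k(x)$. By (B.8), for large $N$,

$$
|u(x')|\le L,\qquad h(x')\ge h(x)/2.
$$

We claim that, at $x'$,

$$
|\widehat u_k-u|\le\frac4h\Bigl(\alpha|\nabla_\xi(\widehat h-h)|+L|\widehat h-h|\Bigr). \tag{C.15}
$$

If $|\widehat h-h|\le h/2$, this follows by subtracting the two quotients, since projection onto the ball fixes $u$ and is $1$-Lipschitz. Otherwise it follows from $|\widehat u_k-u|\le2L$.

Put $\Lambda(z)=\sigma^{-d}\nu(\overline B(z,\sigma))$. Then $|\psi_k|+\sigma|\nabla\psi_k|\le C\Lambda$.

Let $z'$ be the position at time $s$ of a reference path started from $x'$, with velocity path $\xi'_\cdot$. The summands of $\widehat h$ and $\nabla_\xi\widehat h$ are distributed as $\psi_k(z')$ and $B_s^\top\nabla\psi_k(z')$. Moreover, $\|B_s\|\le se^{C\|\xi'_\cdot\|_\infty}$ and $s/\sigma=T^{3/2}L$. Combining (C.13), (C.15) and $h\ge1/N$, we obtain

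$$
\mathbf E|\widehat u_k-u|^2(x')\prec\frac{L^2}{N^2}\left(1+\frac{E\bigl[e^{C\|\xi'_\cdot\|_\infty}\Lambda(z')^2\bigr]}{h(x')^2}\right). \tag{C.16}
$$

**The second moment.** By (B.7) and $\sigma=O(s^{3/2}N^{-\delta})$, the function $\log(N^{-1}+r_s(x';\cdot))$ oscillates by at most one on each ball of radius $\sigma$, once $N$ is large. Such a ball has volume at most $C\sigma^d$, and $\varepsilon\le\sigma$. So (B.9) gives

$$
E\Lambda(z')=\sigma^{-d}\int\nu(dy)\int_{\overline B(y,\sigma)}r_s(x';z)\,dz\le Ch(x'). \tag{C.17}
$$

Let $z$ be the position at time $s$ of an *independent* reference path started from $x$. Put

$$
\varrho=(s/T)^{3/2}N^\delta,\qquad\bar\Lambda(x)=\sigma^{-d}\,E\,\nu\bigl(\overline B(z,2\varrho)\bigr).
$$

Outside a negligible event, the noise parts of both velocity paths are bounded by $V\sqrt s$ on $[0,s]$. In that case both velocities are $O(V)$, and (B.2) gives $d_{\mathsf G}(z,z')\prec s^{3/2}$. For large $N$, it follows that $\overline B(z',\sigma)\subset\overline B(z,2\varrho)$, and therefore

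$$
\Lambda(z')^2\le\Lambda(z')\,\sigma^{-d}\nu\bigl(\overline B(z,2\varrho)\bigr).
$$

The exceptional event contributes a negligible amount, by Cauchy–Schwarz and $\Lambda\le\sigma^{-d}\le CN^{4d}$. Independence and (C.17) now show that

$$
E\bigl[e^{C\|\xi'_\cdot\|_\infty}\Lambda(z')^2\bigr]\prec h(x')\bar\Lambda(x)+N^{-2}.
$$

By (C.16), condition (3.4) holds with a function

$$
\mathcal E_k(x)\prec L^2N^{-2}\bigl(1+\bar\Lambda(x)/h(x)\bigr).
$$

**Averaging along the bridge.** The factor $1/h$ cancels, because $P^\circ_{t_k}=hQ^\mu_{t_k}/Z^\circ$. By the Markov property,

$$
\int\frac{\bar\Lambda}{h}\,dP^\circ_{t_k}=\frac{\sigma^{-d}}{Z^\circ}\int Q^\mu\bigl(g_T\in\overline B(y,2\varrho)\bigr)\,\nu(dy)\le C(\varrho/\sigma)^d=CN^{2d\delta}.
$$

The probability here is at most $C\varrho^d$. For $\varrho\le1$ this holds because $r$ is bounded, and for $\varrho>1$ it is trivial. Consequently,

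$$
\Delta_{\rm ctrl}\prec\sum_{k<K}\frac{\tau_k}{s_k}\,N^{-2+(2d+2)\delta}\prec N^{-2+(2d+2)\delta}. \tag{C.18}
$$

Insert (C.14) and (C.18) into Theorem 3.3, average over the first pool, and use (C.12). Since $d+1<3d$, every numerical term is $O(N^{-1+3d\delta})$. ∎

### C.5 Proof of Proposition 3.5

The preimage in $\mathsf G$ of a compact subset of $\mathsf G/\mathsf H$ is compact. Any two cosets have representatives whose distance is at most a constant times the distance between the cosets. Right multiplication by elements of $\mathsf H$ is uniformly Lipschitz. By Proposition 3.1, the averaged measures are therefore Lipschitz on compact sets and have positive mass. The quotient map is Lipschitz, so the proof in C.2 applies unchanged.

Averaging does not increase the uniform error of $\widehat r$, so (C.12) still holds. The bridge with given factors on $\mathsf G/\mathsf H$ is the law (3.1) for their invariant lifts. The estimates in C.3, together with (C.14) and (C.18), hold for arbitrary factors. They apply to these lifts and finish the proof. ∎

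### C.6 Proof of Corollary 4.1

**Upper bounds.** By Theorem 3.4, it suffices to estimate each endpoint law in $W_1$.

For (a), we use Dudley's theorem [7]. If a bounded metric space can be covered by $C\ell^{-q}$ balls of radius $\ell$ for all $0<\ell\le1$, with $q>2$, then the empirical measure has expected $W_1$ error $O(n^{-1/q})$.

For (b), let $\widetilde p$ be the empirical projection estimator onto the Laplace eigenfunctions with eigenvalues $\lambda_j\le\omega^2$. Weyl's law and the inclusion $C^\beta\subset H^\beta$ give

$$
\mathbf E\|\widetilde p-p\|_{\dot H^{-1}}^2\le\frac{\|p\|_\infty}{n}\sum_{0<\lambda_j\le\omega^2}\lambda_j^{-1}+C\omega^{-2\beta-2}\le C\Bigl(\frac{\omega^{d-2}}n+\omega^{-2\beta-2}\Bigr).
$$

Choose $\omega=n^{1/(2\beta+d)}$. On measures of total mass zero, the $\dot H^{-1}$ norm dominates the dual Lipschitz norm. Let $\widehat\rho$ be a closest point to $\widetilde p$ in the latter norm among probability measures on a fixed $1/n$-net. Its $W_1$ error is at most $2\|\widetilde p-p\|_{\dot H^{-1}}+1/n$, as required.

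**Lower bounds.** We treat both cases together, with $\beta=0$ in (a) and with $\mathcal S=\mathsf G$, $q=d$ in (b). Use normalized volume on $\mathcal S$, and fix $\rho_0$ to be uniform.

In one interior chart, choose $J\asymp\ell^{-q}$ smooth functions $\phi_j$ with disjoint supports of diameter $O(\ell)$, such that

$$
\int\phi_j=0,\qquad\int\phi_j^2\ge c\ell^q,\qquad|\nabla^i\phi_j|\le C\ell^{-i}\quad(i\le\beta+1).
$$

For $\theta\in\{0,1\}^J$, take the terminal density $p_\theta=1+c_0\ell^\beta\sum_j\theta_j\phi_j$. For small $c_0$ it belongs to the class.

Test against $c\ell\sum_j(\theta_j-\theta_j')\phi_j$. By Theorem 3.2, the bridges for $\theta$ and $\theta'$ are at distance at least $c\ell^{\beta+1+q}$ times their Hamming distance. For neighboring $\theta,\theta'$, the sample laws have relative entropy at most $Cc_0^2n\ell^{2\beta+q}$. This is at most $1/2$ when $\ell\asymp n^{-1/(2\beta+q)}$ and $c_0$ is small.

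Assouad's lemma [23, Lemma 24.3] bounds the risk below by a constant times $J$ times the separation per coordinate, provided neighboring sample laws are within total variation distance $1/2$. Pinsker's inequality gives this condition. The resulting bound is $c\ell^{\beta+1}$. ∎

### C.7 Proof of Proposition 4.2

By Proposition 3.1, the family $\{Q^{a,y}:a,y\in\mathcal S\}$ is tight. Choose $R\ge1$, independent of $\rho$, with $P^{\rm SB}(\|\xi\|_\infty>R-1)\le1/4$.

If $\widehat P(\|\xi\|_\infty>R)\ge1/2$, the test function $1\wedge(\|\xi\|_\infty-R+1)_+$ gives $d_{\rm BL}\ge1/4$. We may therefore assume that $\widehat P(\|\xi\|_\infty\le R)\ge1/2$.

**A test function.** For a velocity path $\xi$, let $\mathcal D(\xi)$ be the solution at time $t_*$ of $\dot g=g\xi$, $g_0=e$. By (B.1), we can fix $t_*>0$ so small that two properties hold whenever $\|\xi\|_\infty\le R$. First, $\mathcal D(\xi)$ lies in a small exponential chart. Second, the derivative of

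$$
\ell(\xi)=\langle\log\mathcal D(\xi),E_1\rangle
$$

in any direction $\phi E_1$ with $\phi\ge0$ is at least $\frac12\int_0^{t_*}\phi$. Define

$$
F=\bigl[1\wedge(R+1-\|\xi\|_\infty)_+\bigr]\,\bigl[1\wedge d_{\mathsf G}(g_{t_*},g_0\mathcal D(\xi))\bigr].
$$

By (B.2), $\|F\|_{\rm BL}\le C$. The function $F$ vanishes almost surely under the reference. By continuity it vanishes under every $Q^{a,y}$, and hence under $P^{\rm SB}$.

**Fluctuations between grid times.** Condition $\widehat P$ on all grid values. This fixes $g_0$ and $g_{t_*}$. The velocity pieces are then independent Ornstein–Uhlenbeck bridges, and the controls affect only their means.

On an interval of length $l\le T$, each coordinate has covariance

$$
\frac{\alpha^2\sinh(\gamma a)\sinh(\gamma(l-b))}{\gamma\sinh(\gamma l)}\ge c\,\frac{a(l-b)}l,\qquad0\le a\le b\le l.
$$

The grid cuts $[0,t_*]$ into at most $J$ pieces, of lengths $l_i$. So the conditional variance $\varsigma^2$ of $\int_0^{t_*}\langle\xi_t,E_1\rangle dt$ satisfies

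$$
\varsigma^2\ge c\sum_il_i^3\ge ct_*^3J^{-2}.
$$

Let $\mathsf Z$ be this integral, centered and standardized. Gaussian regression gives $\xi=\xi^\perp+\mathsf Z\phi E_1$, with $\xi^\perp$ independent of $\mathsf Z$. Here $\phi\ge0$, because the covariances are nonnegative, and $\int_0^{t_*}\phi=\varsigma$.

Now condition on $\xi^\perp$ as well. The values of $\mathsf Z$ for which $\|\xi\|_\infty\le R$ form an interval. On it, $\ell(\xi)$ increases at rate at least $\varsigma/2$. For $\lambda<1$, the values in this interval with $F\le\lambda$ therefore form a set of diameter at most $C\lambda/\varsigma$.

Take $\lambda=c_1/J$ with $c_1$ small. Then $\widehat P(\|\xi\|_\infty\le R,\ F\le\lambda)\le1/4$. Hence $\widehat P(F)\ge\lambda/4$, while $P^{\rm SB}(F)=0$. Since $\|F\|_{\rm BL}\le C$, this gives $d_{\rm BL}(P^{\rm SB},\widehat P)\ge c/J$. ∎
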